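# The effective rank of clustered low rank approximation on graphs with small separators

Claude

*Autonomous unpublished manuscript*

**Abstract**

A clustered low rank approximation with $c$ clusters of rank $k$ has total rank $ck$, but its bases take only the memory of a rank-$k$ approximation. We ask how much of this total rank can be put to use. For every matrix supported on a planar graph, or on a graph excluding a fixed minor, we show that a suitable clustering and suitable bases give a Frobenius error no larger than that of the truncated SVD of rank $c(k-O(\sqrt k))$. The loss does not depend on the size of the graph, its degrees, or the entries and spectrum of the matrix. On grids of dimension $p\ge2$ the loss per cluster is $O(k^{1-1/p})$. The exponents are sharp for planar graphs and for grids. Among subgraph-closed classes of bounded degree, the relative loss can be made arbitrarily small with bounded cluster ranks exactly for the hyperfinite ones. For planar graphs we also give a stochastic algorithm that matches the rank-$r$ SVD, up to a prescribed additive tolerance, with total rank at most $(1+\varepsilon)r+1$. For fixed $\varepsilon$ it takes a nearly linear number of exact arithmetic operations, whatever the value of $r$.

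**Keywords:** Low rank matrix approximation; clustering; graph separators; leverage scores; stochastic algorithms.

## 1 Introduction

Matrices that come from large graphs often have slowly decaying singular values. A useful approximation then needs a large rank $r$, and the $2mr$ numbers in the factors of a truncated singular value decomposition (SVD) of an $m\times m$ matrix become expensive to compute and store. Savas and Dhillon [18] proposed to cluster the vertices and use block diagonal bases. With $c$ clusters of rank $k$ the bases hold $2mk$ numbers and span spaces of dimension $ck$. Their experiments show large gains over the truncated SVD with the same memory, whose rank is usually close to $k$.

This leaves a wide range for the true quality of the approximation. It cannot be better than the truncated SVD of rank $ck$. *How close to rank $ck$ can it come?*

We give three results on this question, all in the Frobenius norm. The first is an error bound, valid for every matrix and every clustering, that compares a clustered approximation with the truncated SVD of the whole matrix. It provides a clustering objective aimed at approximation quality, as asked for in [18, Sec. 3.3].

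The second is the main result. Let $A$ be supported on a planar graph, or on a graph excluding a fixed minor, and let $A_r$ be its truncated SVD. There is a clustered approximation $\hat A$, with at most $c$ clusters of rank at most $k$, such that
$$\|A-\hat A\|_F\le\|A-A_r\|_F\qquad\text{whenever } 1\le r\le c\,(k-C\sqrt k).$$
The constant $C$ depends only on the excluded minor. The clustering depends on $A$, and the bases contain a few vectors besides singular vectors of the diagonal blocks. We show that $\sqrt k$ cannot be improved for planar graphs.

The third result is an algorithm for planar graphs whose operation count is nearly linear in $m$ for every target rank.

The point of the main result is that $m$ does not appear in the loss. If a square grid is divided into $c$ equal parts, each part has a boundary of order at least $\sqrt{m/c}$. Paying for the cut edges one by one therefore gives nothing when $m/c\gg k^2$. We show that a cluster can behave as if it had only $k$ vertices and a boundary of size $\sqrt k$.

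Section 2 fixes notation and recalls facts about separators. Section 3 contains the upper bounds, the algorithm and a discussion of related work. Section 4 gives the lower bounds and the characterization by hyperfiniteness. Section 5 concludes.

## 2 Preliminaries: clustered approximation and graph separators

**2.1 Clustered low rank approximation.** Let $G=(\mathcal V,\mathcal E)$ be a simple undirected graph with $m$ vertices. A real $m\times m$ matrix $A=[a_{uv}]$ is *supported on* $G$ if $a_{uv}=0$ for all distinct non-adjacent $u,v$. It may be non-symmetric and have entries of either sign. We write $A[X,Y]$ for a submatrix, $A[X]=A[X,X]$, and $|A|$ for the matrix of absolute values. For vertex weights $w$ we write $w(X)=\sum_{v\in X}w_v$.

Let $\mathcal V_1,\dots,\mathcal V_c$ be a partition of $\mathcal V$. Let $U_i$ and $V_i$ have $|\mathcal V_i|$ rows and at most $k_i$ orthonormal columns. The *clustered approximation* of [18] is
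$$\hat A=\bar U\bar S\bar V^{\mathsf T},\qquad \bar U=\operatorname{diag}(U_1,\dots,U_c),\quad \bar V=\operatorname{diag}(V_1,\dots,V_c),\quad \bar S=\bar U^{\mathsf T}A\bar V .$$
We call the $k_i$ its *cluster ranks* and $\sum_ik_i$ its *total rank*. Put $\Phi_r(M)=\sum_{j\le r}\sigma_j(M)^2$, where the singular values are padded with zeros. Then
$$\|A-\hat A\|_F^2=\|A\|_F^2-\|\bar S\|_F^2,\qquad \|A-A_r\|_F^2=\|A\|_F^2-\Phi_r(A).$$
Enlarging the ranges of the bases never increases the error. We use three elementary facts.

* **(F1)** $\Phi_r(M)$ is the maximum of $\operatorname{tr}(\Pi MM^{\mathsf T})$ over $0\preceq\Pi\preceq I$ with $\operatorname{tr}\Pi\le r$ (Ky Fan). Hence deleting rows or columns lowers $\Phi_r$ by at most the sum of squares of the deleted entries.
* **(F2)** If $M$ has at most $d$ non-zeros per row and columns of norm at most $\alpha$, then $\|M\|_2\le\||M|\|_2\le\alpha\sqrt d$ (Cauchy–Schwarz).
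* **(F3)** If $r\le R$, then $\Phi_R(A)\ge\Phi_r(A)+(R-r)\sigma_{R+1}(A)^2$.

**2.2 Graph separators.** A *separation* of a graph is a pair $(P_1,P_2)$ of sets covering its vertices, with no edge between $P_1\setminus P_2$ and $P_2\setminus P_1$. It is *balanced* for non-negative weights $\nu$ if each of these two differences carries at most $2/3$ of the total weight.

Let $\kappa\ge1$ and $0<\beta<1$. We say that $G$ has *weighted $(\kappa,\beta)$-separators* if the following holds. For all $N\ge1$, all costs $w:\mathcal V\to[0,1]$ with $w(\mathcal V)\le N$, and all $\nu\ge0$, there is a separation that is balanced for $\nu$ and has $w(P_1\cap P_2)\le\kappa N^\beta$. As usual, it suffices to delete a set of this cost so that every component carries at most half of $\nu$.

THEOREM 2.1. ([7]) *For every graph $H$ there is a constant $c_H$ such that, for all $t\ge1$, the vertices of an $H$-minor-free graph can be partitioned into $t+1$ sets, any $t$ of which induce a graph of treewidth at most $c_Ht$.*

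Take $t=\lceil\sqrt N\rceil$, delete the cheapest of these sets, and then delete a central bag of a tree decomposition of the rest. The cost is at most $\sqrt N+c_Ht+1$. So $H$-minor-free graphs, and planar graphs in particular, have weighted separators with $\beta=1/2$.

Finite subgraphs of the grid $\mathbb Z^p$, $p\ge2$, have them with $\beta=1-1/p$. Take $t=\lceil N^{1/p}\rceil$ and delete the vertices having a coordinate congruent to $s$ modulo $t$. For some $s$ this costs at most $pN/t$. If a remaining component carries more than half of $\nu$, cut it along a median hyperplane at cost at most $t^{p-1}$.

The *1-subdivision* of a graph is obtained by placing one new vertex on every edge. We need the depth-one case of a theorem of Dvořák and Norin.

THEOREM 2.2. ([8, Thm. 3]) *Suppose that every $n$-vertex subgraph of $G$ has a separation, balanced for unit weights, with $|P_1\cap P_2|\le\kappa n^\beta$. There is an integer $\rho\ge1$, depending only on $\kappa$ and $\beta$, such that an $n$-vertex graph has at most $\rho n$ edges if it or its 1-subdivision is a subgraph of $G$.*

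Weighted separators imply this hypothesis, by taking $w=\nu$ to be an indicator function.

A class of graphs of bounded degree is *hyperfinite* if for every $\delta>0$ there is an $s$ such that each of its graphs falls into components of at most $s$ vertices after deleting at most a fraction $\delta$ of the vertices.

THEOREM 2.3. ([17]; see [10, Sec. 3 and Lem. 4.1]) *Let a class of bounded degree be hyperfinite and closed under subgraphs. For every $\delta>0$ there is an $s$ such that, for every $G$ in the class and all weights $w\ge0$, some set $S$ with $w(S)\le\delta w(\mathcal V)$ leaves components of at most $s$ vertices in $G-S$.*

## 3 Contributions

**3.1 An error bound for an arbitrary clustering.** Suppose first that $A$ is block diagonal. Its singular vectors can be chosen inside the blocks, and a clustered approximation of total rank $R$ reproduces $A_R$. The rank needed by a block is the squared Frobenius norm of its rows in the matrix of the leading $R$ left singular vectors. We use the same rule in general. Write $A_R=UU^{\mathsf T}A$, where $U$ has $R$ orthonormal columns, and define the *leverage scores*
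$$\ell_v=(UU^{\mathsf T})_{vv}\in[0,1],\qquad \ell(\mathcal V)=R .$$

Some entries between clusters may be too large to lose. We therefore allow a set $Z$ of *hubs*, whose rows and columns are kept, and we put $X_i=\mathcal V_i\setminus Z$.

LEMMA 3.1. (BORDERED BASES) *For each $i$ let $Z_i\subseteq Z$, and let $Y_i$ be an $|X_i|\times t_i$ matrix with orthonormal columns. There is a clustered approximation with cluster ranks $t_i+|Z_i|+|Z\cap\mathcal V_i|$ such that*
$$\|\bar S\|_F^2\ge\|A[Z]\|_F^2+\sum_i\Big(\|A[X_i,Z_i]\|_F^2+\|A[Z_i,X_i]\|_F^2+\|Y_i^{\mathsf T}A[X_i]\|_F^2\Big).$$

*Proof.* Let $U_i$ span the columns of $Y_i$ and $A[X_i,Z_i]$, padded with zeros, together with the unit vectors of $Z\cap\mathcal V_i$. Let $V_i$ span the columns of $A[X_i]^{\mathsf T}Y_i$ and $A[Z_i,X_i]^{\mathsf T}$ and the same unit vectors. The projectors $\bar U\bar U^{\mathsf T}$ and $\bar V\bar V^{\mathsf T}$ are block diagonal with respect to $Z,X_1,\dots,X_c$ and equal the identity on $Z$. Thus $\hat A$ agrees with $A$ on the blocks $[Z]$, $[X_i,Z_i]$ and $[Z_i,X_i]$. Moreover $Y_i^{\mathsf T}\hat A[X_i]=Y_i^{\mathsf T}A[X_i]$. These blocks are disjoint and $\|\bar S\|_F=\|\hat A\|_F$. ∎

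THEOREM 3.2. (COMPARISON WITH THE SVD) *Let $A$ be supported on any graph and let $1\le R\le m$. Take any clustering and any hub set $Z$. Let $Z_i$ consist of the hubs that lie in $\mathcal V_i$ or have a neighbor in $X_i$. There is a clustered approximation with cluster ranks $\lceil\ell(\mathcal V_i)\rceil+3|Z_i|$ such that*
$$\|A-\hat A\|_F^2\le\|A-A_R\|_F^2+2\sum_{i\ne j}\ \sum_{u\in X_i,\,v\in X_j}a_{uv}(A_R)_{uv}.\tag{3.1}$$
*If $Z=\emptyset$, its bases can be taken to be leading singular vectors of the diagonal blocks.*

*Proof.* Let $E$ hold the entries of $A$ that join different sets $X_i$, and let $B=A-E$. Expanding the square gives
$$\|U^{\mathsf T}B\|_F^2\ge\Phi_R(A)-2\langle A_R,E\rangle.\tag{3.2}$$
We bound the left side from above, one group of columns at a time. The columns in $Z$ contribute at most $\|A[\mathcal V,Z]\|_F^2$.

The columns of $B$ in $X_i$ vanish outside the rows $X_i\cup Z_i$. They contribute $\operatorname{tr}(\Pi_iM_iM_i^{\mathsf T})$, where $M_i=A[X_i\cup Z_i,X_i]$ and $\Pi_i=(UU^{\mathsf T})[X_i\cup Z_i]$. We have $0\preceq\Pi_i\preceq I$ and $\operatorname{tr}\Pi_i\le t_i:=\lceil\ell(\mathcal V_i)\rceil+|Z_i|$. By (F1) the contribution is at most
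$$\Phi_{t_i}(M_i)\le\Phi_{t_i}(A[X_i])+\|A[Z_i,X_i]\|_F^2 .$$
Apply Lemma 3.1 with $Y_i$ formed by the leading $\min(t_i,|X_i|)$ left singular vectors of $A[X_i]$. Its right side is the sum of the bounds just found. Hence $\|\bar S\|_F^2\ge\|U^{\mathsf T}B\|_F^2$, and (3.2) gives (3.1). ∎

The theorem suggests balancing the clusters by leverage instead of size, and minimizing the cut for the edge weights $a_{uv}(A_R)_{uv}$.

**3.2 Heavy vertices of a sparse matrix.** By (F3), a cut of weight $x\,\sigma_{R+1}(A)^2$ in (3.1) costs $2x$ units of rank. We now show that, away from $O(R)$ vertices, all edges of a sparse graph together cost only $O(R)$ units.

Suppose $G$ is oriented with out-degrees at most $d-1$. Write $A=A'+A''$, where $A'$ holds the diagonal and the entries $a_{uv}$ with $u\to v$. Then $A'$ has at most $d$ non-zeros per row, and $A''$ has at most $d$ per column. Let $W_0$ consist of the indices of the $12d^2R$ columns of $A'$ of largest norm and of the $12d^2R$ rows of $A''$ of largest norm. If $m<12d^2R$, let $W_0=\mathcal V$.

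Given $W\supseteq W_0$, call an edge *light* if both ends are outside $W$. Give a light edge the weight
$$\omega_{uv}=|a_{uv}(A_R)_{uv}|+|a_{vu}(A_R)_{vu}|,$$
and let $\omega(v)$ be the total weight of the light edges at $v$.

LEMMA 3.3. *Let $\tau=\sigma_{R+1}(A)$, $\gamma=2\sqrt{2d}$ and $\Gamma=2\gamma(\gamma+1)$. For every $W\supseteq W_0$,*
$$\big\||A[\mathcal V\setminus W]|\big\|_2\le\gamma\tau.\tag{3.3}$$
*Furthermore, (3.3) implies that $\omega(v)\le\Gamma\tau^2$ for all $v$ and that $\sum_v\omega(v)\le\Gamma R\tau^2$.*

*Proof.* Let $J$ be the set of columns of $A'$ with norm greater than $\sqrt2\,\tau$. We claim that $|J|\le12d^2R$, and may assume $J\neq\emptyset$.

Call a row *crowded* if it has more than $2d^2$ non-zeros in $A''[\mathcal V,J]$. There are at most $|J|/(2d)$ crowded rows, so their non-zeros in $A'$ lie in at most $|J|/2$ columns. Remove these columns from $J$ to obtain $J'$. Let $M$ be the submatrix of $A$ with the uncrowded rows and the columns $J'$. It has at most $3d^2$ non-zeros per row. Its columns have norm greater than $\sqrt2\,\tau$, because $A'$ and $A''$ have disjoint supports.

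Scale the columns of $M$ to unit length to get $\tilde M$. By (F2), $\|\tilde M\|_2^2\le3d^2$. If $s$ squared singular values of $\tilde M$ are at least $1/2$, then
$$|J'|=\|\tilde M\|_F^2\le3d^2s+|J'|/2 .$$
Thus $s\ge|J|/(12d^2)$. Undoing the scaling gives $\sigma_s(A)\ge\sigma_s(M)>\tau$, so $s\le R$. This proves the claim. The same argument applies to the rows of $A''$, and (F2) then gives (3.3).

Let $L=A_R[\mathcal V\setminus W]$. It has rank at most $R$, and $\|L\|_2\le(\gamma+1)\tau$ because $\|A-A_R\|_2=\tau$. Cauchy–Schwarz in row $v$ and in column $v$ gives $\omega(v)\le\Gamma\tau^2$. If $L=\sum_j\sigma_j(L)x_jy_j^{\mathsf T}$ is an SVD, then
$$\sum_v\omega(v)\le2\sum_{j\le R}\sigma_j(L)\,|x_j|^{\mathsf T}\,|A[\mathcal V\setminus W]|\,|y_j|\le\Gamma R\tau^2. \qquad ∎$$

With the convention $0/0=0$, define
$$w_v=1\quad(v\in W),\qquad w_v=\max\Big\{\ell_v,\frac{\omega(v)}{\Gamma\tau^2}\Big\}\quad(v\notin W).\tag{3.4}$$
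Then $0\le w_v\le1$ and $w(\mathcal V)\le|W|+2R$. For $|W|=O(R)$, the graph has size $O(R)$ when measured by $w$, however large $m$ is.

**3.3 Matching the truncated SVD.** We can now state the main theorem.

THEOREM 3.4. (EFFECTIVE RANK) *For $\kappa\ge1$ and $0<\beta<1$ there is a constant $C$ with the following property. Let $A$ be supported on a graph with weighted $(\kappa,\beta)$-separators, and let $c,k,r$ be positive integers with*
$$r\le c\,(k-Ck^\beta).$$
*Then $A$ has a clustered approximation, with at most $c$ clusters and cluster ranks at most $k$, such that $\|A-\hat A\|_F\le\|A-A_r\|_F$.*

*Proof.* If $ck\ge m$, clusters of at most $k$ vertices reproduce $A$, so assume $ck<m$. Let $1\le R<ck$, with the value to be fixed in Step 4. All constants depend only on $\kappa$ and $\beta$.

*Step 1: the edges that must be kept.* Take $\rho$ from Theorem 2.2 and put $d=2\rho+1$. Repeatedly removing a vertex of least degree orients $G$ with out-degrees at most $d-1$.

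Start with $W=W_0$. As long as a vertex outside $W$ has at least $2\rho$ neighbors in $W$, add it to $W$. After $j$ additions we have $2\rho j\le\rho(|W_0|+j)$, so the process ends with $|W|\le2|W_0|$. The weights (3.4) therefore satisfy $w(\mathcal V)=O(ck)$.

For $v\notin W$, let $Q_v$ be the set of neighbors of $v$ in $W$. For $v\in W$, let $Q_v$ consist of $v$ and its out-neighbors in $W$. Then $|\{v\}\cup Q_v|\le d$, and
$$\text{every edge $uv$ that is not light has } u\in Q_v\text{ or }v\in Q_u.\tag{3.5}$$
The *net* of $z\in W$ is the set $\{v:z\in Q_v\}$. It contains $z$. Let $G'$ be obtained from $G$ by joining all pairs within each $Q_v$, so that $\{v\}\cup Q_v$ is a clique of $G'$.

*Step 2: separators of $G'$.* We claim that there is a constant $\kappa'\ge1$ such that, whenever $w(X)\ge1$, the graph $G'[X]$ has a separation that is balanced for $w$ and satisfies $w(P_1\cap P_2)\le\kappa'w(X)^\beta$.

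Suppose $G'[X]$ has $e$ edges that are not in $G$. For each such new edge $zz'$ choose a *witness* $v$ with $z,z'\in Q_v$. The witness is a common neighbor of $z$ and $z'$ in $G$.

To bound $e$, select each vertex of $X\cap W$ independently with probability $1/2$. Say that $zz'$ survives if $z$ and $z'$ are exactly the selected vertices of $\{v\}\cup Q_v$. This has probability at least $2^{-d}$. Surviving edges have distinct unselected witnesses, so they form a graph whose 1-subdivision lies in $G$. Theorem 2.2 gives $2^{-d}e\le\rho|X\cap W|\le\rho\,w(X)$.

Now give cost $1$ to the witnesses, cost $w_v$ to the other vertices of $X$, and cost $0$ to the rest. The total cost is $O(w(X))$. Take a separation of $G$ of cost $O(w(X)^\beta)$ that is balanced for $w$ restricted to $X$. A new edge can cross it only if its witness lies in both sides. For every witness $v$ lying in both sides, add $Q_v$ to both sides, and then intersect the sides with $X$. This multiplies the cost by at most $d+1$ and proves the claim.

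*Step 3: a dissection tree.* For $T\subseteq\mathcal V$ put $\bar T=T\cup\bigcup_{v\in T}Q_v$ and $\mu(T)=w(\bar T)$. Let $\mu_0=(12\kappa')^{1/(1-\beta)}$. We build a binary tree of vertex sets with root $\mathcal V$. A set with $\mu(T)\le\mu_0$ is a leaf.

If $\mu(T)>\mu_0$, take the separation $(P_1,P_2)$ of $G'[\bar T]$ from Step 2 and put $S_T=P_1\cap P_2$. For each $v\in T$ the clique $\{v\}\cup Q_v$ lies in $P_1$ or in $P_2$. Hence $T$ can be partitioned into children $T_1,T_2$ with $\bar T_i\subseteq P_i$. Since $w(S_T)\le\kappa'\mu(T)^\beta\le\mu(T)/12$,
$$\mu(T_i)\le\tfrac34\mu(T),\qquad \mu(T_1)+\mu(T_2)\le\mu(T)\big(1+\kappa'\mu(T)^{\beta-1}\big).$$
In particular the tree is finite.

Let $\pi(T)$ be the product of the factors $1+\kappa'\mu^{\beta-1}$ over the proper ancestors of $T$. These products are bounded by a constant, because the ancestors have $\mu>\mu_0$ and $\mu$ grows geometrically towards the root. The values of $\mu/\pi$ at two children sum to at most its value at their parent. Therefore pairwise disjoint nodes have total $\mu$ at most $O(\mu(\mathcal V))=O(ck)$.

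Order the leaves from left to right and divide them into at most $c+1$ intervals. Call a node *split* if it meets more than one interval. We claim that, for every such division,
$$\sum_{T\text{ split}}w(S_T)\le C_1ck^\beta.\tag{3.6}$$
Let $x_j=\mu_0(4/3)^j$ for $j\ge0$. The nodes with $x_j<\mu(T)\le x_{j+1}$ are pairwise disjoint, so there are $O(ck/x_j)$ of them. At most $c$ of them are split, since each split node contains a boundary between intervals. The sum in (3.6) is thus $O\big(\sum_jx_j^\beta\min\{c,ck/x_j\}\big)$. The terms with $x_j\le k$ and those with $x_j>k$ form two geometric series, each with sum $O(ck^\beta)$.

*Step 4: the clusters.* Let $\partial T$ be the set of $z\in W$ whose net meets both $T$ and its complement. Define the *load*
$$\lambda(T)=\ell(T)+3|\partial T|.$$
The load is subadditive. A leaf has load at most $4\mu_0$, since $\partial T\subseteq\bar T\cap W$.

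Consider a division as in Step 3, with vertex sets $\mathcal V_i$. Suppose the net of $z$ meets $j\ge2$ of them, and choose in each of these a leaf that meets the net. The subtree joining the chosen leaves branches at $j-1$ nodes. Each such node $T$ is split, and $z\in\bar T_1\cap\bar T_2\subseteq S_T$. Since $j\le2(j-1)$ and $w_z=1$, (3.6) gives
$$\sum_i\lambda(\mathcal V_i)\le R+6C_1ck^\beta.\tag{3.7}$$

Put $C_2=6C_1+4\mu_0+1$, $C=C_2+2\Gamma C_1+1$ and $R=\lfloor c(k-C_2k^\beta)\rfloor$. The hypothesis on $r$ gives $k>4\mu_0+1$ and
$$R-r\ge2\Gamma C_1ck^\beta .$$
Scan the leaves in order, adding each to the current cluster. Close the cluster as soon as its load exceeds $k-1-4\mu_0$. Every cluster then has load at most $k-1$.

Suppose that $c$ clusters get closed. Put all remaining leaves in one further interval. Then (3.7) gives $c(k-1-4\mu_0)<R+6C_1ck^\beta$, which contradicts the choice of $R$. So the scan produces at most $c$ clusters $\mathcal V_i$.

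*Step 5: ranks and error.* Apply Theorem 3.2 with $Z=\bigcup_i\partial\mathcal V_i$. We first check that $Z_i\subseteq\partial\mathcal V_i$. This is clear for hubs in $\mathcal V_i$. Let $z\notin\mathcal V_i$ be a hub adjacent to $v\in X_i$. If $v\in Q_z$, the net of $v$ would meet two clusters and $v$ would be a hub. Hence $z\in Q_v$ by (3.5), and so $z\in\partial\mathcal V_i$. The cluster ranks are therefore at most $\lambda(\mathcal V_i)+1\le k$.

By (3.5), an edge between different sets $X_i$ is light, since otherwise one of its ends would be a hub. The smallest node $T$ containing both ends is split, and one end lies in $S_T$. By (3.4) and (3.6), these edges have total weight at most $\Gamma C_1ck^\beta\tau^2$. The last term of (3.1) is then at most $(R-r)\tau^2$, and (F3) completes the proof. ∎

**3.4 A stochastic algorithm for planar graphs.** The construction above uses $A_R$, which may be too expensive to compute. On planar graphs it can be avoided. We count exact real operations, including square roots and the drawing of uniform and Gaussian numbers. Only the non-zero blocks of $\bar S$ are stored.

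THEOREM 3.5. *Let $A$ be supported on a planar graph, let $r\ge1$, and let $0<\varepsilon,\eta<1$. Algorithm 1 uses $m\cdot\operatorname{poly}(1/\varepsilon,\log(m/\eta))$ operations. With probability at least $1-\eta$ it returns a clustered approximation with cluster ranks $O(\varepsilon^{-2})$ and total rank at most $(1+\varepsilon)r+1$, such that*
$$\|A-\hat A\|_F^2\le\|A-A_r\|_F^2+\eta\|A\|_F^2 .$$

---

**Algorithm 1** Clustered approximation of a planar matrix.

**Input:** $A$, $r$, $\varepsilon$, $\eta$. **Output:** a clustering and $\bar U,\bar S,\bar V$.

1. Set $R=r+\lceil\varepsilon r/2\rceil$ and $q=\lceil C_3/\varepsilon\rceil$, for a large absolute constant $C_3$. Compute $W=W_0$ with $d=6$, and breadth-first layers in each component.
2. For each of the $q$ offsets, group the layers into strips of $q$ consecutive layers. Let $Z^0$ be the set of vertices of $W$ with a neighbor in another strip. If $|Z^0|\le4|W|/q$, perform steps 3–5.
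3. Use inertia counts to find thresholds that select at most $R$ singular values in the strips.
4. Divide the strips into sets $X_i$, each with $t_i\le q^2$ selected values, by adding a further set $Z^1$ of hubs.
5. Compute $t_i$ approximate left singular vectors of each $A[X_i]$, and form the bases of Lemma 3.1.
6. Return the result with the largest $\|\bar S\|_F$.

---

*Proof.* We specify steps 3–5 as we analyze them. If $R\ge m$, singleton clusters are exact, so assume $R<m$ and $A\ne0$. Note that $R\le2r$. Put $\tau=\sigma_{R+1}(A)$ and $h=\eta\|A\|_F^2/(2m)$.

*Strips.* An edge joins two strips for at most one offset, and a vertex has a neighbor in another strip for at most two. By Lemma 3.3 and Markov's inequality, some offset passes the test in step 2 and cuts light edges of total weight $O(R\tau^2/q)$. We bound the error for this offset. The bounds on rank and work will hold for every offset that passes the test.

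Let $E$ hold the entries of $A$ that join different strips and lie outside the rows and columns $Z^0$. They belong to light edges, so $\|E\|_2\le\gamma\tau$ by (3.3). Put $B=A-E$ and $D=B[\mathcal V\setminus Z^0]$. As in (3.2), and by Weyl's inequality,
$$\Phi_R(B)\ge\Phi_R(A)-O(R\tau^2/q),\qquad\sigma_{R+1}(D)\le(\gamma+1)\tau.\tag{3.8}$$

Extend each strip by copies of the vertices of $Z^0$ in the two adjacent layers. An extended strip lies in at most $q+2$ consecutive layers. It therefore has a rooted binary tree decomposition of width $O(q)$, and all these decompositions can be found in $m\operatorname{poly}(q)$ operations [2, 11]. A vertex or copy is *owned* by the highest node whose bag contains it. Let $F_x$ be the set of vertices outside $Z^0$ that are owned in the subtree of the node $x$.

*Thresholds.* For $\Theta=\operatorname{diag}(\theta_v)$ and $F\subseteq\mathcal V\setminus Z^0$, let $\operatorname{neg}(F)$ be the number of negative eigenvalues of
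$$\begin{bmatrix}\Theta[F]&D[F]\\ D[F]^{\mathsf T}&I\end{bmatrix}.\tag{3.9}$$
This is also the number of negative eigenvalues of $\Theta[F]-D[F]D[F]^{\mathsf T}$. Write $n=\operatorname{neg}(\mathcal V\setminus Z^0)$.

Draw $\xi$ uniformly from $(0,h)$, and use only thresholds $\theta_v\in\xi+h\{0,1,2,\dots\}$. Every principal minor of (3.9) is a monic polynomial in $\xi$, so almost surely none vanishes. Symmetric Gaussian elimination can then follow a postorder of the owners. Its fill stays within the bags, so it costs $m\operatorname{poly}(q)$ operations. Vertices eliminated before $F_x$ are not joined to $F_x$ in $D$. By Sylvester's law of inertia, $\operatorname{neg}(F_x)$ is therefore the number of negative pivots at the vertices of $F_x$.

If $n\le R$ for $\Theta=\xi I$, keep these thresholds and set $\theta=0$. Otherwise find by bisection a value $\theta$ such that $n>R$ for $\Theta=\theta I$ and $n\le R$ for $\Theta=(\theta+h)I$. Raising the thresholds from $\theta$ to $\theta+h$ one vertex at a time changes $n$ by at most one per step. A second bisection thus finds thresholds with $n=R$.

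After $O(1+\log(m/\eta))$ eliminations we have, in both cases,
$$\theta\le\theta_v\le\theta+h,\qquad n\le R,\qquad\theta\,(R-n)=0,\qquad\theta\le\sigma_{R+1}(D)^2=O(\tau^2).\tag{3.10}$$

*Clusters.* Give a node one unit of weight for each negative pivot at a vertex it owns, and one for each vertex or copy from $Z^0$ that it owns. The total weight is $O(R)$. Working upwards, mark a node when its subtree, with previously marked subtrees removed, has weight greater than $q^2$. Then also mark the lowest common ancestors of marked nodes in the same tree. This gives $O(R/q^2)$ marked nodes. Each component of unmarked nodes has weight at most $q^2$, and is adjacent to at most one marked node above and one below.

Let $Z^1$ be the set of vertices outside $Z^0$ that lie in marked bags, so $|Z^1|=O(R/q)$. Put $Z=Z^0\cup Z^1$. For the $i$th component let $X_i$ be the set of vertices outside $Z$ that it owns. All bags containing a vertex of $X_i$ belong to this component. Hence
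$$B[\mathcal V\setminus Z]=\bigoplus_iA[X_i].$$
The clusters are the non-empty sets $X_i$ and the single vertices of $Z$.

Let $Z_i$ be the set of hubs joined to $X_i$ by a non-zero entry of $B$. Such a hub, or its copy, lies in an adjacent marked bag, or else it comes from $Z^0$ and is owned by the component. A marked node has at most three neighbors. Thus $|Z_i|=O(q^2)$ and $\sum_i|Z_i|=O(R/q)$.

One more elimination, with $Z^1$ deleted, gives the numbers $t_i=\operatorname{neg}(X_i)$. Let $x$ be the top node of the component and $y$ the marked node below it, with $F_y=\emptyset$ if there is none. The disjoint subsets $X_i$ and $F_y$ of $F_x$ are not joined in $D$. Interlacing gives
$$t_i\le\operatorname{neg}(F_x)-\operatorname{neg}(F_y)\le q^2,\qquad n-2|Z^1|\le\sum_it_i\le n.\tag{3.11}$$
So Lemma 3.1 gives cluster ranks $O(q^2)$ and total rank at most $R+O(R/q)$. For large $C_3$ the latter is at most $(1+\varepsilon)r+1$.

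*Error.* By (3.10), the first $t_i$ squared singular values of $A[X_i]$ are at least $\theta$ and the others are at most $\theta+h$. Write each of the $R$ largest squared singular values of $B[\mathcal V\setminus Z]$ as $\theta$ plus an excess. This gives
$$\Phi_R(B[\mathcal V\setminus Z])\le R\theta+Rh+\sum_i\big(\Phi_{t_i}(A[X_i])-t_i\theta\big)\le\sum_i\Phi_{t_i}(A[X_i])+2|Z^1|\theta+Rh,$$
where the last step uses (3.10) and (3.11).

By the per-vector guarantee in [15, Thm. 1], $O(q\log m)$ steps of randomized subspace iteration give, with constant probability, a matrix $Y_i$ with $t_i$ orthonormal columns and
$$\|Y_i^{\mathsf T}A[X_i]\|_F^2\ge\Phi_{t_i}(A[X_i])-\frac{t_i}{q}\,\sigma_{t_i+1}(A[X_i])^2 .$$
Keeping the best of $O(1+\log(m/\eta))$ trials makes this hold for all $i$ with probability at least $1-\eta$. The subtracted terms sum to at most $R(\theta+h)/q$.

The hub terms in Lemma 3.1 cover every non-zero entry of $B$ in a row or column of $Z$. By (F1), (3.8) and (3.10),
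$$\|\bar S\|_F^2\ge\Phi_R(B)-O(R\theta/q)-2Rh\ge\Phi_R(A)-O(R\tau^2/q)-\eta\|A\|_F^2 .$$
For large $C_3$ the middle term is at most $(R-r)\tau^2$, and (F3) gives the stated error.

The subspace iterations and orthogonalizations act on disjoint blocks with $O(q^2)$ vectors each, so they fit in the stated operation count. Each of the $O(m)$ non-zeros of $A$ contributes to $\bar S$ in $O(q^4)$ operations. ∎

**3.5 A few comparisons and observations.** A clustered approximation takes at most $2mk+c^2k^2$ numbers. With $c=\lfloor\sqrt{m/k}\rfloor$ and $1\ll k\ll m$, Theorem 3.4 shows that $3mk$ numbers match a truncated SVD of rank about $\sqrt{mk}$. Dense factors of that rank take about $2m\sqrt{mk}$ numbers. The matrices in question have only $O(m)$ non-zeros themselves, so what is being compressed is a nearly optimal pair of subspaces.

Hubs are unnecessary when the leading singular values decay slowly. If $\||A|\|_2\le\gamma\,\sigma_{ck}(A)$ for some $\gamma$, then (3.3) holds with $W=\emptyset$. The proof of Theorem 3.4 then gives $Z=\emptyset$, with $C$ depending also on $\gamma$. In this case the guarantee holds, on a suitable clustering, for the unmodified method of [18] that takes the rank-$k$ SVD of each diagonal block.

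We do not claim that web graphs or social networks have small separators. Theorem 3.2 applies to them, as does Lemma 3.3 with $d$ determined by the degeneracy. The size of the resulting cut has to be measured.

**3.6 Related work.** The clustered format is due to Savas and Dhillon [18, 19]. The bounds in [18] are stated in terms of the singular value tails of the diagonal blocks and the norms of the off-diagonal blocks. They make no comparison with the SVD of the whole matrix. The closest such comparison that we know is by Si, Shin, Dhillon and Parlett [20]. They show that the cluster eigenspaces together overlap the dominant eigenspace when the graph is clustered appropriately. Theorem 3.4 assumes neither small off-diagonal blocks nor separated eigenvalues. Amsel et al. [1] prove quasi-optimality for related block formats, but their benchmark is the best matrix in the same format on a fixed partition.

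Several results localize spectral information on sparse graphs. Benzi, Boito and Razouk [4] prove decay of spectral projectors under a gap assumption. Lee, Oveis Gharan and Trevisan [14] construct disjointly supported test vectors for graph Laplacians, losing a constant factor in the Rayleigh quotient on minor-free graphs. Elek [9] approximates spectral distributions on hyperfinite graphs by cutting them into bounded pieces. That argument loses rank $\varepsilon m$, so it is informative only when $r$ is proportional to $m$. Our loss is relative to $r$.

General purpose stochastic algorithms [5, 15] have running times that grow with $r$. Woodruff and Yasuda [21] obtain faster algorithms by assuming that the singular vectors are sparse. Theorem 3.5 assumes nothing about the singular vectors, and its operation bound does not involve $r$.

Several ingredients of the proofs are borrowed. Keeping an interface together with local modes is the idea of component mode synthesis [6, 3]. Steps 3 and 4 in the proof of Theorem 3.4 adapt Frederickson's divisions of planar graphs [12]. The graph $G'$ is a fraternal augmentation in the sense of Nešetřil and Ossona de Mendez [16]. The strips are Baker's [2], and inertia computation along a tree decomposition is studied by Fürer, Hoppen and Trevisan [13].

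## 4 Worst case examples

**4.1 A test matrix on every graph.** The examples have rank exactly $r$. The lower bounds therefore hold in every norm, and persist if the error is allowed to be any multiple of $\|A-A_r\|$. Let $\operatorname{cut}_s(G)$ be the least number of edges whose deletion leaves components of at most $s$ vertices.

THEOREM 4.1. *Let $G$ have degrees at most $\Delta$, where $\Delta\ge1$. There is a $0/1$ matrix $A$ supported on $G$, of some rank $r\ge1$, such that every clustered approximation with $\hat A=A$ and cluster ranks $k_i\le k$ satisfies*
$$\sum_ik_i\ge r+\frac{\operatorname{cut}_{2\Delta^2k}(G)}{4\Delta^2}.$$
*By adding isolated vertices to $G$, the rank $r$ can be made any integer that is at least the original number of vertices.*

*Proof.* Let $(X,Y)$ be a maximum cut of $G$, with all isolated vertices in $X$. For every vertex set $T$, at least half of the edges leaving $T$ join $X$ to $Y$. Otherwise switching the sides of all vertices of $T$ would enlarge the cut.

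Let $A[X]=I$, let $A[Y,X]$ be the corresponding block of the adjacency matrix, and let the columns in $Y$ be zero. Then $r=|X|$, and each added isolated vertex raises $r$ by one. No row of $A$ is zero. The row and column sums give $\|A\|_2^2\le\Delta(\Delta+1)\le2\Delta^2$. Hence a submatrix containing $e$ ones has rank at least $e/(2\Delta^2)$.

If $\hat A=A$, then $k_i\ge\operatorname{rank}A[\mathcal V_i,\mathcal V]$. This first shows that $|\mathcal V_i|\le2\Delta^2k$. So at least $\operatorname{cut}_{2\Delta^2k}(G)$ edges join different clusters, and at least half of these join $X$ to $Y$. Eliminating with the identity rows gives
$$\operatorname{rank}A[\mathcal V_i,\mathcal V]=|X\cap\mathcal V_i|+\operatorname{rank}A[Y\cap\mathcal V_i,\,X\setminus\mathcal V_i].$$
Each edge from $X$ to $Y$ between different clusters is a one in exactly one of the submatrices on the right. Summing over $i$ proves the bound. ∎

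**4.2 Grids.** The exponent in Theorem 3.4 is sharp for grids, and hence for planar graphs.

COROLLARY 4.2. *For each $p\ge2$ there are constants $c_0$ and $\alpha>0$ such that the following holds for all integers $c\ge c_0$, $k\ge1$ and $r>c(k-\alpha k^{1-1/p})$. Some matrix of rank $r$, supported on a subgraph of $\mathbb Z^p$, is not reproduced by any clustered approximation with at most $c$ clusters of rank at most $k$.*

*Proof.* Take the largest cubical grid with $n\le ck/2$ vertices, so that $n\ge ck/2^{p+1}$. Here $\Delta=2p$, and $s=2\Delta^2k\le n/2$ when $c_0$ is large. By the edge-isoperimetric inequality [22], at least $|T|^{1-1/p}$ edges leave any set $T$ with $|T|\le n/2$. Hence $\operatorname{cut}_s\ge\frac12ns^{-1/p}$, which is at least $4\Delta^2\alpha ck^{1-1/p}$ for a suitable $\alpha\le1/2$. Since $r>ck/2\ge n$, Theorem 4.1 provides a matrix of rank $r$ that needs total rank greater than $ck$. ∎

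**4.3 Effect of clusterability.** On expanders of bounded degree, Theorem 4.1 forces the loss of a constant fraction of the rank unless $k$ is proportional to the number of vertices. For bounded degree we can say exactly when such a loss is avoidable.

COROLLARY 4.3. *Let $\mathcal G$ be a subgraph-closed class of graphs with degrees at most $\Delta$. The following are equivalent.*

1. *$\mathcal G$ is hyperfinite.*
2. *For every $\varepsilon>0$ there is a $k$ such that, for all $r\ge1$, every matrix $A$ supported on a graph in $\mathcal G$ has a clustered approximation with cluster ranks at most $k$, total rank at most $(1+\varepsilon)r$, and $\|A-\hat A\|_F\le\|A-A_r\|_F$.*

*Proof.* Assume 2. Theorem 4.1 gives $\operatorname{cut}_{2\Delta^2k}(G)\le4\Delta^2\varepsilon|\mathcal V|$ for every $G\in\mathcal G$. Deleting one end of each cut edge proves 1.

Assume 1 and let $\varepsilon\le1$. We take $k\ge12/\varepsilon$. If $r\le k$, one cluster suffices. If $(1+\varepsilon)r\ge m$, singletons suffice. Otherwise put $R=r+\lceil\varepsilon r/4\rceil\le(1+\varepsilon/3)r$, and take the weights (3.4) with $d=\Delta+1$ and $W=W_0$.

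Apply Theorem 2.3 to the weights obtained by summing $w$ over closed neighborhoods. This gives a set $S$ whose closed neighborhood $S^+$ has $w(S^+)=O(\delta R)$, with constants depending only on $\Delta$. Call the components of $G-S$ and the single vertices of $S$ *pieces*, and put $Z=W\cap S^+$.

An edge between different pieces has both ends in $S^+$. If it avoids $Z$, it is light. So these edges have total weight $O(\delta R\tau^2)$. For small $\delta$, (3.1) and (F3) give the required error for any clustering into unions of pieces.

Give each piece the load $\ell(\mathcal V_i)+3|Z_i|$ from Theorem 3.2. Each load is at most $s'=(3\Delta+4)s$. A hub is counted by at most $\Delta+1$ pieces, so the total load is $\Lambda\le(1+O(\delta))R$. For $k\ge2s'+2$, merge pieces greedily into clusters whose summed loads are at most $k-1$ and, with at most one exception, at least $k/2$. The cluster ranks are then at most $k$. The total rank is at most $\Lambda+2\Lambda/k+1$, which is at most $(1+\varepsilon)r$ if we choose $\delta$ small and then $k$ large. ∎

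## 5 Summary and future work

We compared clustered low rank approximation with the truncated SVD of the same total rank, in the Frobenius norm. On graphs with weighted separators of exponent $\beta$, a suitable clustering and bordered bases lose only $O(k^\beta)$ of the $k$ dimensions in each cluster. This is sharp for planar graphs and grids. For subgraph-closed classes of bounded degree, hyperfiniteness is exactly the condition for a vanishing relative loss. On planar graphs, an approximation with a small relative loss can be computed in a nearly linear number of operations for every target rank, up to an additive tolerance.

We have not optimized the constants, run experiments, or analyzed Algorithm 1 in floating point arithmetic, where its unpivoted eliminations would need care. It would be useful to test whether the weights in (3.1), estimated from a first clustered approximation, lead to better partitions of real networks. Extending Corollary 4.3 to unbounded degrees is another natural problem.
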